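# EXACT ORACLE INEQUALITIES FOR THE HAZARD RATE UNDER ARBITRARY RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ hazard rate estimators computed from the same right-censored sample of size $n$, each obtained by smoothing the empirical cumulative hazard. Projections on arbitrary linear spaces and kernel estimators are examples. We build a completely data-driven mixture whose quadratic loss exceeds the smallest of their losses by at most $C\,\Phi(\ln(enM)/n)$ on average. Here $C$ is universal and $\Phi$ is an explicit modulus of the hazard rate and the censoring law. The hazard rate may be unbounded, the probability of being at risk may vanish, and the estimation interval may be the half-line. For $M\ge n$, the remainder has the optimal order in a neighbourhood of every hazard rate, under every censoring law. A penalized version handles very large collections.

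*AMS Classification:* 62G05; 62N02.

*Keywords.* Aggregation. Hazard rate. Oracle inequality. Projection estimator. Right censoring.

## 1. Introduction

A lifetime study usually ends, or loses track of some subjects, before every failure has occurred. The hazard rate $h$ must then be recovered from right-censored data, and the information about it fades as the risk set empties. How much to smooth has to be decided from these same data.

Brunel and Comte (2004) make this decision by penalizing a projection contrast on $[0,1]$. For at most $n$ nested standard spaces of dimensions $D_m\le\sqrt n$, their Theorem 4.1 bounds the risk by

$$\inf_m\big(3\|h-h_m\|^2+4\,\mathrm{pen}(m)\big)+K\frac{\ln^2 n}{n},\tag{1.1}$$

where $h_m$ is the projection of $h$ and $\mathrm{pen}(m)$ is a multiple of a variance bound. Their Theorem 4.2 is a data-driven version, and their Theorem 4.3 treats irregular piecewise polynomials at the cost of a factor $\ln^2n$. The constants are finite only when $h$ is bounded and the probability of being at risk at time 1 is positive.

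Oracle inequalities were later obtained for least-squares contrasts by Reynaud-Bouret (2006), Plancade (2011) and Comte et al. (2011), for bases with non-compact support by Brunel and Comte (2021), and for associated kernels by Breuil and Kaakaï (2025). Baraud and Birgé (2009) and Sart (2021) need few assumptions, but use Hellinger-type losses. All these inequalities have a leading constant larger than one. So does the aggregation bound of Gaïffas and Guilloux (2009), as its authors point out. Efromovich (2016) obtains exact constants, in the asymptotic minimax sense over smoothness classes.

Outside survival analysis, Bellec obtains leading constant one for fixed candidates and a bounded density (2017), and for affine estimators with bounded operator norms in sub-Gaussian regression (2018). The latter is the closest result in form to ours. Birgé (2014) treats unbounded densities in quadratic loss, up to a multiplicative constant.

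We prove that any $M$ smoothers $\hat h_m$ of the empirical cumulative hazard can be mixed, without knowing or tuning anything, so that

$$\mathbb E\|\tilde h-h\|^2\le \mathbb E\min_m\|\hat h_m-h\|^2+C\,\Phi\Big(\frac{\ln (enM)}{n}\Big).\tag{1.2}$$

The candidates use the whole sample, and the only assumption is $\|h\|<\infty$. The number $\Phi(t)$ is the largest part of $\|h\|^2$ that can lie on a set where a failure is observed with probability at most $t$.

In the setting of (1.1), the result puts the constant 1 in front of both the squared bias and the variance, and removes all conditions on the spaces. Outside that setting, it shows that the cost of adaptation depends on the censoring. For a constant hazard rate on $[0,1]$ under uniform censoring and $n\le M\le e^n$, this cost is of order $\sqrt{\ln M/n}$ rather than $\ln M/n$. To our knowledge, (1.2) and this identification of the cost are new. The contribution is theoretical: the constants are not optimized, and the procedure averages over exponentially many splits of the sample.

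Our mixing criterion is a pairwise form of $Q$-aggregation (Dai et al. (2012)), used as in Bellec (2018). Pairs of estimators are compared by a median of means (Nemirovsky and Yudin (1983), Lugosi and Mendelson (2019)), which we analyse by Gaussian perturbation in the manner of Catoni and Giulini (2017). We also use the sampling argument of Cohen et al. (2015) for leverage scores. Two difficulties remain: the smoothers satisfy no moment condition, and the Kaplan–Meier weights depend on all observations and are not consistent in the tail. Both are handled through a distribution-free bound on an effective dimension (Lemma 5.2).

Section 2 sets the notation. Section 3 studies a single smoother and states the key lemma. Section 4 contains the oracle inequalities and the lower bound, and Section 5 the longer proofs.

## 2. Notations and assumptions

The lifetimes $X_1^0,\dots,X_n^0$ are i.i.d. and nonnegative, with distribution function $F^0$ and density $f^0$. Their hazard rate is $h=f^0/(1-F^0)$ where $F^0<1$, and $0$ elsewhere. The censoring times $C_i$ are i.i.d., independent of the lifetimes, with an arbitrary law $G$. We observe $X_i=X_i^0\wedge C_i$ and $\delta_i=\mathbb 1_{\{X_i^0\le C_i\}}$, and put

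$$\bar F(x)=\mathbb P(X_1\ge x),\qquad Y(x)=\#\{i:X_i\ge x\}.$$

For measurable $g\ge0$,

$$\mathbb E[\delta_1g(X_1)]=\int g\,h\bar F .\tag{2.1}$$

Fix an interval $I\subset\mathbb R^+$ and a known measurable weight $w\ge0$ vanishing outside $I$. Let $\mathbb H$ be the Hilbert space with inner product $\langle f,g\rangle=\int fg\,w$ and norm $\|\cdot\|$. The loss in (1.1) corresponds to $I=[0,1]$ and $w=\mathbb 1_I$. **We assume only that $\|h\|<\infty$.**

For $t>0$, define

$$\Phi(t)=\sup\Big\{\int\phi\,h^2w\ :\ 0\le\phi\le1,\ \int\phi\,h\bar F\le t\Big\}.\tag{2.2}$$

This function is nonnegative, nondecreasing and concave. It is therefore subadditive, and $\Phi(st)\le s\Phi(t)$ for $s\ge1$. Since $\int h\bar F\le1$, we have $\Phi(t)=\|h\|^2$ for $t\ge1$.

The supremum is reached by placing $\phi$ where $hw/\bar F$ is largest. This gives the following orders for $t\le1$.

| Setting | $\Phi(t)$ |
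|---|---|
| $hw\le\sigma^2\bar F$ | at most $\sigma^2t$ |
| $w=\mathbb 1_{[0,1]}$, $h\asymp1$, $\mathbb P(C_1\ge x)\asymp(1-x)^\gamma$ | $\asymp t^{1/(1+\gamma)}$ |
| $w=\mathbb 1_{[0,1]}$, $\bar F(1)>0$, Weibull lifetimes of shape $\beta\in(1/2,1)$ | $\asymp t^{2-1/\beta}$ |
| $I=\mathbb R^+$, $w=e^{-ax}$, $h$ constant, $\bar F=e^{-bx}$ | $\asymp t^{\min(1,a/b)}$ |

We also set $\bar F_*=\inf_I\bar F$, which may be zero, and

$$\Lambda=1+\ln\min(n,1/\bar F_*)\le\ln(en).$$

The letter $C$ denotes universal constants that may change from line to line, and $|\cdot|$ denotes the Euclidean norm or the cardinality.

## 3. Study of one estimator

### 3.1. Definition of the estimators

As in Brunel and Comte (2004), let $H_n$ be minus the logarithm of the modified Kaplan–Meier estimator of Lo et al. (1989). Almost surely no uncensored time is tied with another observation, and $H_n$ jumps by $\ln(1+1/Y(X_i))$ at each uncensored $X_i$. Put $e_i=\delta_i\mathbb 1_{\{X_i\in I\}}$. A *smoother* is an estimator of the form

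$$\mu+\int_IK(x,\cdot)\,dH_n(x)=\mu+\frac1n\sum_{i=1}^n\hat a_iK(X_i,\cdot),\qquad \hat a_i=e_i\,n\ln\Big(1+\frac1{Y(X_i)}\Big).\tag{3.1}$$

Here $\mu\in\mathbb H$ and the measurable function $K$ are deterministic, and $K(x,\cdot)\in\mathbb H$ for all $x$. Nothing else is required. The difference of two smoothers is a smoother.

Kernel estimators are of this form. So is the projection estimator $\hat h_m$ on any space $S_m\subset\mathbb H$ with orthonormal basis $(\varphi_\lambda)_{\lambda\le D_m}$, for which $\mu=0$ and $K(x,z)=w(x)\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(z)$.

### 3.2. Risk of a projection estimator

Let $h_m$ be the orthogonal projection of $h$ on $S_m$.

**Proposition 3.1.** *For every finite-dimensional space $S_m$,*

$$\mathbb E\|\hat h_m-h\|^2\le\|h-h_m\|^2+\Big(\sqrt{V_{m,n}}+\sqrt{\Phi(3/n)}\Big)^2,$$

*where*

$$V_{m,n}=\int\sum_\lambda\varphi_\lambda^2\,w^2h\,\min\Big(\frac1{(n+1)\bar F},\,n\bar F\Big).$$

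*If $\bar F_*>0$, then also*

$$\mathbb E\|\hat h_m-h\|^2\le\|h-h_m\|^2+\frac{V_m}n+\frac{2\|h/\bar F\|^2}{n},\qquad V_m=\int\sum_\lambda\varphi_\lambda^2\,\frac{w^2h}{\bar F}.\tag{3.2}$$

*Proof.* Let $N$ count the observed failures. Then $d\bar N=dN-hY\,dx$ defines a martingale with predictable variation $hY\,dx$ (Andersen et al. (1993)). Put $b(y)=\ln(1+1/y)$ and $b(0)=0$. The coefficients of $\hat h_m-h_m$ are

$$\int\varphi_\lambda w\,b(Y)\,d\bar N-\big\langle\varphi_\lambda,\ h\,(1-Yb(Y))\big\rangle .$$

For $y\ge1$ we have $(y+1)^{-1}\le b(y)\le(y(y+1))^{-1/2}$. Since $Y(x)$ is binomial,

$$\mathbb E\frac1{Y+1}\le\frac1{(n+1)\bar F},\qquad \mathbb E\frac1{(Y+1)^2}\le\frac2{(n+1)(n+2)\bar F^2},\qquad\mathbb P(Y\ge1)\le n\bar F .$$

By the martingale isometry, the first terms have total second moment at most $V_{m,n}$. By Bessel's inequality, the second terms have total second moment at most

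$$B_n=\int h^2w\,\min\Big(1,\frac2{(n+1)(n+2)\bar F^2}\Big).$$

Hence $\mathbb E\|\hat h_m-h_m\|^2\le(\sqrt{V_{m,n}}+\sqrt{B_n})^2$.

Let $f(s)=\min(1,2/(ns)^2)$. The variable $\bar F(X_1)$ is stochastically at least uniform, so (2.1) gives $\int f(\bar F)h\bar F\le\int_0^1f\le3/n$. Thus $B_n\le\Phi(3/n)$, which proves the first bound. For the second, use $(\sqrt{V}+\sqrt B)^2\le(1+1/n)V+(n+1)B$. □

### 3.3. Estimation of the cross term

To compare the losses of two smoothers, one has to estimate $\langle u,h\rangle$, where $u$ is their difference. Let $u$ be of the form (3.1) and let $q\ge1$. We define a statistic $T_q(u)$.

If $\|u\|=0$, put $T_q(u)=0$. Otherwise set

$$\omega=\frac{\|u\|^2}q,\qquad g_i=\frac{\hat a_i}nK(X_i,\cdot),\qquad \check g_i=\frac{e_i}{Y(X_i)+q}K(X_i,\cdot),$$

so that $u=\mu+\sum_ig_i$, and proceed as follows.

1. For $A\subset\{1,\dots,n\}$ and $i\notin A$, let
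$$\ell_i(A)=\min_{z\in\mathbb R^A}\Big\{\frac1\omega\Big\|g_i-\sum_{j\in A}z_j\check g_j\Big\|^2+|z|^2\Big\}.$$
Call $z_i=(z_{ij})_{j\in A}$ the minimizer and $g_i^A=g_i-\sum_jz_{ij}\check g_j$ the residual. Put
$$L(A)=\sum_{i\notin A}\min(1,\ell_i(A)),\qquad\mathcal R=\{i\notin A:\ell_i(A)\le1\}.$$

2. Let $k$ be the smallest integer $k\ge64q$ such that at least half of the $2^n$ sets $A$ satisfy $L(A)\le k$. If $k>n$, put $T_q(u)=0$. Otherwise let $J_1,\dots,J_k$ be the residue classes modulo $k$ in $\{1,\dots,n\}$.

3. Draw $A$ uniformly among the sets with $L(A)\le k$, and then independent uniform signs $(\varepsilon_i)_{i\in\mathcal R}$. Put
$$v=u+\sum_{i\in\mathcal R}\varepsilon_ig_i^A,\qquad\mathcal V=\{i\in\mathcal R:\varepsilon_i=-1\}.$$

With $\mathbb E^*$ denoting the finite average over these draws, define

$$T_q(u)=\mathbb E^*\Big[\operatorname*{med}_{1\le l\le k}\ \frac4{|J_l|}\sum_{j\in\mathcal V\cap J_l}\hat a_j\,v(X_j)\,w(X_j)\Big].\tag{3.3}$$

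For even $k$, the median is the midpoint of the two central values, so that $T_q(-u)=-T_q(u)$.

We have $\mathbb E^*v=u$, while the functions $K(X_j,\cdot)$ with $j\in\mathcal V$ cancel out of $v$. These observations can therefore be used for validation. Using residuals in place of the $g_i$ keeps $\|v\|$ comparable to $\|u\|$.

**Lemma 3.1.** *There is a random variable $\zeta\ge0$, with $(\mathbb E\zeta^p)^{1/p}\le C_p\Lambda$ for every $p\ge1$, such that the following holds. For every smoother $u$ and every $q\ge1$, there is a random variable $W\ge0$ with $\mathbb EW\le1$ and, almost surely,*

$$|T_q(u)-\langle u,h\rangle|^2\le C\,\|u\|^2\,\Phi(q/n)\,(1+\zeta/q)^7\,W^{1/(2q)}.$$

*The constant $C_p$ depends only on $p$.*

The bound involves the observed norm of $u$, and neither a dimension nor a norm of $K$.

## 4. The adaptive estimator

### 4.1. Adaptation with a theoretical penalty

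Let $(\hat h_m)_{m\in\mathcal M_n}$ be any finite family of smoothers. Choose weights $\Delta_m\ge\Delta_0\ge1$ with $\sum_me^{-\Delta_m}\le1$, and put

$$T_{m,m'}=T_{\Delta_m+\Delta_{m'}}(\hat h_m-\hat h_{m'}).$$

For a probability vector $\theta$ on $\mathcal M_n$, write $\hat h_\theta=\sum_m\theta_m\hat h_m$ and

$$\gamma_n(\theta,m')=\|\hat h_\theta\|^2-\|\hat h_{m'}\|^2+\sum_m\theta_m\Big[\tfrac12\|\hat h_m-\hat h_{m'}\|^2-2T_{m,m'}+\mathrm{pen}(m)-\mathrm{pen}(m')\Big].$$

Our estimator is

$$\tilde h=\hat h_{\hat\theta},\qquad\hat\theta\in\arg\min_\theta\max_{m'}\gamma_n(\theta,m').\tag{4.1}$$

**Theorem 4.1.** *There are universal constants $\kappa$ and $C$ with the following property. If $\mathrm{pen}(m)\ge\kappa\,\Phi(\Delta_m/n)$ for all $m$, then almost surely*

$$\|\tilde h-h\|^2\le\min_{m\in\mathcal M_n}\Big(\|\hat h_m-h\|^2+2\,\mathrm{pen}(m)\Big)+R_n,$$

*where $R_n\ge0$ and $\mathbb ER_n\le C(1+\Lambda/\Delta_0)^7\,\Phi(\Delta_0/n)$.*

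*Proof.* The matrix $(T_{m,m'})$ is antisymmetric, and

$$\tfrac12\sum_{m,m'}\theta_m\theta_{m'}\|\hat h_m-\hat h_{m'}\|^2=\sum_m\theta_m\|\hat h_m\|^2-\|\hat h_\theta\|^2 .$$

Hence $\sum_{m'}\theta_{m'}\gamma_n(\theta,m')=0$ for all $\theta$. The function $(\theta,\theta')\mapsto\sum_{m'}\theta'_{m'}\gamma_n(\theta,m')$ is continuous, convex in $\theta$, linear in $\theta'$, and zero on the diagonal. By the minimax theorem, $\gamma_n(\hat\theta,m')\le0$ for all $m'$.

Write $u_{m,m'}=\hat h_m-\hat h_{m'}$ and

$$\Xi_{m,m'}=2\big(T_{m,m'}-\langle u_{m,m'},h\rangle\big)-\tfrac12\|u_{m,m'}\|^2 .$$

Expanding the squares gives

$$\|\tilde h-h\|^2-\|\hat h_{m'}-h\|^2=\gamma_n(\hat\theta,m')+\sum_m\hat\theta_m\big[\Xi_{m,m'}-\mathrm{pen}(m)+\mathrm{pen}(m')\big].$$

It is therefore enough to prove that, for all pairs,

$$\Xi_{m,m'}\le\kappa\Phi(\Delta_m/n)+\kappa\Phi(\Delta_{m'}/n)+R_n.\tag{4.2}$$

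Let $W_{m,m'}$ be given by Lemma 3.1. Put

$$\bar W=1+\sum_{m,m'}e^{-\Delta_m-\Delta_{m'}}W_{m,m'},\qquad \bar\zeta=\zeta+\ln\bar W,$$

so that $\mathbb E\bar W\le2$. With $q=\Delta_m+\Delta_{m'}\ge2\Delta_0$, Lemma 3.1 and the inequality $2ab\le a^2/2+2b^2$ give

$$\Xi_{m,m'}\le C\,\Phi(q/n)(1+\bar\zeta/q)^7\,\bar W^{1/(2q)}.$$

If $q\ge\bar\zeta$, this is at most $\kappa\Phi(q/n)$ for a universal $\kappa$, and (4.2) follows by subadditivity. If $q<\bar\zeta$, use $\Phi(q/n)\le(q/\Delta_0)\Phi(\Delta_0/n)$ to bound it by

$$R_n:=C\,\Phi(\Delta_0/n)(1+\bar\zeta/\Delta_0)^7\,\bar W^{1/4}.$$

Each moment of $\ln\bar W$ is bounded by a universal constant, so the Cauchy–Schwarz inequality gives the bound on $\mathbb ER_n$. □

### 4.2. A completely data-driven estimator

The statistics $T_{m,m'}$ involve no unknown quantity, and the penalty enters (4.1) only through differences. With equal weights, no penalty is needed. This gives our main result.

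**Theorem 4.2.** *Let $\hat h_1,\dots,\hat h_M$ be arbitrary smoothers. Define $\tilde h$ by (4.1) with $\mathrm{pen}\equiv0$ and $\Delta_m=\ln(enM)$. For every $n\ge1$, every censoring law and every hazard rate with $\|h\|<\infty$,*

$$\mathbb E\Big(\|\tilde h-h\|^2-\min_{m\le M}\|\hat h_m-h\|^2\Big)_+\le C\,\Phi\Big(\frac{\ln(enM)}n\Big),\tag{4.3}$$

*where $C$ is universal. With $\Delta_m=\ln(eM)$ instead, the left side is at most*

$$C\,\Phi\Big(\frac{\ln(eM)}n\Big)+C\Lambda^7\,\Phi\Big(\frac1n\Big).\tag{4.4}$$

*Proof.* Let $\Delta$ be the common weight. The estimator is unchanged if the zero penalty is replaced by the constant $\kappa\Phi(\Delta/n)$. Theorem 4.1 with $\Delta_0=\Delta$ then gives the bound $C(1+\Lambda/\Delta)^7\Phi(\Delta/n)$. For (4.3), use $\Lambda\le\Delta$. For (4.4), use $\Phi(\Delta/n)\le\Delta\Phi(1/n)$ and $\Delta\ge1$. □

**Remark 4.1.** The minimum is inside the expectation. Thus $\tilde h$ competes with $\hat h_{\hat m}$ for every selection rule $\hat m$, including penalized rules with any choice of constants. Both theorems also hold, with the same proofs, for the Nelson–Aalen weights $\hat a_i=e_in/Y(X_i)$.

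Combining (4.4) with (3.2) gives the counterpart of (1.1).

**Corollary 4.1.** *Let $I=[0,1]$ and $w=\mathbb 1_I$. Assume that $\bar F(1)>0$ and $\sigma^2=\sup_Ih/\bar F<\infty$. For any $M$ finite-dimensional spaces $S_m$, the second estimator of Theorem 4.2 satisfies*

$$\mathbb E\|\tilde h-h\|^2\le\min_{m\le M}\Big(\|h-h_m\|^2+\frac{V_m}n\Big)+\frac{C\sigma^2\ln M+K}{n},$$

*where $K=C\sigma^2\big(1+\ln(1/\bar F(1))\big)^7+2\sigma^4$.*

Under the condition $\sum_\lambda\varphi_\lambda^2\le c_0D_m$ of Brunel and Comte, $V_m/n\le c_0(D_m/n)\int_0^1h/\bar F$, which is their penalty without its numerical factor. The remainder $\ln^2n/n$ becomes $\ln n/n$ when $M\le n$, and $\ln\ln n/n$ for their dyadic collections.

### 4.3. General collections of models

In the setting of Corollary 4.1, let $S_m$ range over the spaces of piecewise polynomials of degree at most $r$ with $\ell\ge0$ knots in $\{1/N,\dots,(N-1)/N\}$. The integer $N$ is arbitrary. The weights

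$$\Delta_m=1+\ell+\ln\binom{N-1}{\ell}$$

are admissible, and $V_m\le\sigma^2D_m$. Theorem 4.1 and (3.2) give the following.

**Corollary 4.2.** *With $\mathrm{pen}(m)=\kappa\sigma^2\Delta_m/n$ and $K$ as above,*

$$\mathbb E\|\tilde h-h\|^2\le\min_m\Big(\|h-h_m\|^2+\frac{\sigma^2D_m}n+C\sigma^2\frac{\ell\ln(eN/\ell)}n\Big)+\frac Kn,$$

*where the third term is zero for $\ell=0$.*

Theorem 4.3 of Brunel and Comte (2004) also uses $\sigma^2$ in its penalty. It requires $N=\sqrt n$ and has a variance term of order $(2r+1)\sigma^2D_m\ln^2n/n$.

### 4.4. Optimality of the remainder

**Theorem 4.3.** *Fix any censoring law, any hazard rate with $\|h\|<\infty$, and integers $n\ge1$ and $M\ge4$. There are hazard rates $h^{(1)},\dots,h^{(M)}$ between $3h/4$ and $5h/4$, whose moduli (2.2) lie between $\Phi/5$ and $5\Phi$, with the following property. For the deterministic smoothers $\hat h_m=h^{(m)}$, every estimator $\bar h$ satisfies*

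$$\max_{j\le M}\mathbb E_{h^{(j)}}\Big[\|\bar h-h^{(j)}\|^2-\min_{m\le M}\|\hat h_m-h^{(j)}\|^2\Big]\ge\frac1{200}\,\Phi\Big(\frac{\ln M}n\Big).$$

So for $M\ge\max(n,4)$, the bound (4.3) is optimal over families of smoothers, up to a universal constant, near every hazard rate. This holds even if the censoring law is known. If $\bar F_*>0$, the bound (4.4) is optimal for all $M\ge4$, up to a factor depending only on $\bar F_*$. When $\bar F_*=0$ and $\ln M=o(\ln n)$, a gap of at most a logarithmic factor remains.

## 5. Proofs

Sections 5.1–5.4 concern a fixed smoother (3.1) and a fixed $q\ge1$. We may assume $\|h\|>0$, since otherwise $T_q(u)=0=\langle u,h\rangle$ almost surely. The probability space is enlarged when needed. Put

$$a_i=\frac{e_i}{\bar F(X_i)},\qquad\psi_i=\frac{a_i}nK(X_i,\cdot),\qquad\Gamma=\sum_{i=1}^n\psi_i\otimes\psi_i,\qquad d(\omega)=\operatorname{tr}\Gamma(\omega+\Gamma)^{-1}.$$

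The $\psi_i$ are i.i.d. We have $g_i=r_i\psi_i$ and $\check g_i=\check r_i\psi_i$, where

$$r_i=\frac{\hat a_i}{a_i},\qquad\check r_i=\frac{n\bar F(X_i)}{Y(X_i)+q}\le r_i\qquad\text{if }e_i=1,$$

and $r_i=1$, $\check r_i=0$ otherwise. Let $\mathcal E=\sum_i(r_i-1)^2$.

We use the ridge identity, valid for any finite family of vectors:

$$\langle f,(\omega+\Gamma)^{-1}f\rangle=\min_z\Big\{\frac1\omega\Big\|f-\sum_iz_i\psi_i\Big\|^2+|z|^2\Big\}.\tag{5.1}$$

We also use four properties of $\operatorname{tr}\Gamma(\omega+\Gamma)^{-1}$, all read off the eigenvalues. It is nondecreasing in $\Gamma$. It is multiplied by at most 4 when $\Gamma$ is multiplied by 4. It increases by at most 1 when a vector is added, by interlacing. It is unchanged when $\Gamma$ is replaced by the Gram matrix.

### 5.1. The estimated weights

**Lemma 5.1.** *There is $\zeta\ge0$, depending neither on the smoother nor on $q$, with $(\mathbb E\zeta^p)^{1/p}\le C_p\Lambda$ for all $p\ge1$, such that almost surely*

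$$\mathcal E\le2\zeta+4,\qquad\max_i\check r_i\le2(1+\zeta/q).$$

*Proof.* The randomized probability integral transform gives i.i.d. uniform variables $U_i$, ordered inversely to the $X_i$, with $U_i=\bar F(X_i)$ unless $X_i$ is an atom of its law. An uncensored time is almost surely not an atom. So if $e_i=1$ and $Y(X_i)=l$, then $\bar F(X_i)=U_{(l)}\ge\bar F_*$, and distinct such indices have distinct values of $l$. Put

$$\eta_l=\frac{nU_{(l)}}l-1,\qquad\zeta=\sum_{l=1}^n\eta_l^2\,\mathbb 1_{\{U_{(l)}\ge\bar F_*\}}.$$

Chernoff's binomial bounds give $\mathbb P(|\eta_l|>s)\le2\exp(-ls^2/(2+2s))$. Hence $\eta_l$ has $\mathbb L^p$ norm at most $C_pl^{-1/2}$.

The terms of $\zeta$ with $l\ge n\bar F_*/2$ thus have total $\mathbb L^p$ norm at most $C_p\sum1/l\le C_p\Lambda$. In each other term the indicator forces $\eta_l\ge1$, so the term is at most $\eta_l^4$, whose norm is at most $C_p/l^2$. This proves the moment bound.

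Since $0\le1-l\ln(1+1/l)\le1/l$, we have $|r_i-1|\le|\eta_l|+1/l$, and so $\mathcal E\le2\zeta+4$.

Finally, if $U_{(l)}\ge\bar F_*$, each integer $j\in[l,nU_{(l)}/2]$ contributes at least 1 to $\zeta$. Thus $nU_{(l)}\le2(l+\zeta)$, which bounds $\check r_i$. □

### 5.2. The effective dimension

Let $f=\mu+\sum_{i=1}^n\psi_i$ and $Q(\omega)=\langle f,(\omega+\Gamma)^{-1}f\rangle$.

**Lemma 5.2.** *There is $W'\ge1$ with $\mathbb EW'\le C$ such that, simultaneously for all $\omega>0$,*

$$d(\omega)\le16\,Q(\omega)+32\ln W'.$$

*Proof. Step 1: random signs.* Let $y_0,\dots,y_n$ be fixed vectors with $\sum_{i\ge1}y_i\otimes y_i\le\frac12\mathrm{Id}$, and let $\varepsilon_i$ be independent uniform signs. We claim that

$$\mathbb E\exp\Big(-\frac12\Big\|y_0+\sum_{i=1}^n\varepsilon_iy_i\Big\|^2\Big)\le\exp\Big(-\frac14\sum_{i=1}^n\|y_i\|^2\Big).\tag{5.2}$$

Put $s_i=y_0+\sum_{1\le j\le i}\varepsilon_jy_j$ and $B_i=(2+4\sum_{j>i}y_j\otimes y_j)^{-1}$. Then $\frac14\mathrm{Id}\le B_i\le\frac12\mathrm{Id}$ and $\langle y_i,B_iy_i\rangle\le\frac14$. The Sherman–Morrison formula gives $B_{i-1}\le B_i-2(B_iy_i)\otimes(B_iy_i)$. Using $\cosh a\le e^{a^2/2}$,

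$$\begin{aligned}\mathbb E_{\varepsilon_i}e^{-\langle s_i,B_is_i\rangle}&=e^{-\langle s_{i-1},B_is_{i-1}\rangle-\langle y_i,B_iy_i\rangle}\cosh\big(2\langle s_{i-1},B_iy_i\rangle\big)\\&\le e^{-\langle s_{i-1},B_{i-1}s_{i-1}\rangle-\|y_i\|^2/4}.\end{aligned}$$

Iterating from $B_n=\frac12\mathrm{Id}$ proves (5.2).

*Step 2: a second sample.* Add independent copies $\psi_{n+1},\dots,\psi_{2n}$. Define $\tilde\Gamma$ and $\tilde d$ from all $2n$ vectors, and let $\tilde Q(\omega)=\langle f,(\omega+\tilde\Gamma)^{-1}f\rangle$, with the same $f$. Then $d\le\tilde d$ and $\tilde Q\le Q$.

Fix an integer $p\ge1$. On the event $\Omega_p=\{\operatorname{rank}\tilde\Gamma>p\}$, let $\omega_p$ be the unique solution of $\tilde d(\omega_p)=p$, and put $\chi_i=(\omega_p+\tilde\Gamma)^{-1/2}\psi_i$. Then

$$\sum_{i\le2n}\chi_i\otimes\chi_i\le\mathrm{Id},\qquad\sum_{i\le2n}\|\chi_i\|^2=p.$$

For a permutation $\rho$ of $\{1,\dots,n\}$, the vectors $y_i=(\chi_i-\chi_{n+\rho(i)})/2$ satisfy the condition of Step 1. Exchange $\psi_i$ and $\psi_{n+\rho(i)}$ whenever $\varepsilon_i=-1$. This preserves the joint law, as well as $\tilde\Gamma$, $\omega_p$ and each $\|y_i\|$. It turns $\tilde Q(\omega_p)$ into $\|y_0+\sum\varepsilon_iy_i\|^2$, where $y_0=(\omega_p+\tilde\Gamma)^{-1/2}(\mu+\frac12\sum_{i\le2n}\psi_i)$. By (5.2),

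$$\mathbb E\Big[\mathbb 1_{\Omega_p}\exp\Big(\frac14\sum_{i=1}^n\|y_i\|^2-\frac12\tilde Q(\omega_p)\Big)\Big]\le1 .$$

The average of $4\sum\|y_i\|^2$ over $\rho$ is

$$p-\frac2n\Big\langle\sum_{i\le n}\chi_i,\sum_{i>n}\chi_i\Big\rangle\ge p-2,$$

because both sums have norm at most $\sqrt n$. Jensen's inequality over $\rho$ therefore gives

$$\mathbb E\big[\mathbb 1_{\Omega_p}e^{-\tilde Q(\omega_p)/2}\big]\le e^{-(p-2)/16}.$$

*Step 3: all scales.* It follows that

$$W'=e^{1/32}+\sum_{p\ge1}e^{(p+1)/32}\,\mathbb 1_{\Omega_p}\,e^{-\tilde Q(\omega_p)/2}$$

has expectation at most $C$. If $p<d(\omega)\le p+1$ with $p\ge1$, then $\Omega_p$ holds and $\omega<\omega_p$, so $Q(\omega)\ge\tilde Q(\omega_p)$. Hence $e^{d(\omega)/32-Q(\omega)/2}\le W'$. This also holds when $d(\omega)\le1$. □

### 5.3. Uniform control of the blocks

Let $\pi$ be the law on $\{0,1,2\}^n$ whose coordinates are independent, with probabilities $\frac14,\frac12,\frac14$. For $c\in\{0,1,2\}^n$, put

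$$\mathcal V=\{i:c_i=0\},\qquad\psi_0=\mu+\sum_{i=1}^nc_i\psi_i .$$

For a real vector $y$ indexed by $0$ and by the $i\notin\mathcal V$, let $v_y=\sum_iy_i\psi_i$. This function depends only on the observations outside $\mathcal V$. Write $\xi_j(v)=a_jv(X_j)w(X_j)$. For the residue classes $J_l$ modulo $k$, define the seminorms

$$\mathcal D_l(v)=\Big|\frac4{|J_l|}\sum_{j\in\mathcal V\cap J_l}\xi_j(v)-\langle v,h\rangle\Big|+\frac4{|J_l|}\Big(\sum_{j\in\mathcal V\cap J_l}\xi_j(v)^2\Big)^{1/2}.$$

**Lemma 5.3.** *There are $W_c\ge0$ with $\sum_c\pi(c)\mathbb EW_c\le C$ such that the following holds almost surely, for all $c$, all $y$, all $\omega>0$ and all $32\le k\le n$. If $\mathcal D_l(v_y)\ge s\ge0$ for at least $k/4$ values of $l$, then*

$$s\le C\Big(1+\frac{d(\omega)}k\Big)\big(\|v_y\|^2+\omega|y|^2\big)^{1/2}\,\Phi(k/n)^{1/2}\,W_c^{8/k}.$$

*Proof.* Fix $c$ and $k$. Write $t=k/n$, $\Phi=\Phi(t)>0$ and $\tau=\Phi/t$.

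*Step 1: a fixed function.* Let $B=\{hw>\tau\bar F\}$. If $\int_Bh\bar F>t$, the choice $\phi=t\mathbb 1_B/\int_Bh\bar F$ in (2.2) gives $\Phi>\tau t$, which is false. Hence $\int_Bh\bar F\le t$, and so $\int_Bh^2w\le\Phi$.

For a fixed $v$, split $\xi_j(v)=\xi'_j+\xi''_j$ according to whether $X_j\notin B$ or $X_j\in B$. The set $B$ contains $\{\bar F=0,\ hw>0\}$. By (2.1) and the Cauchy–Schwarz inequality,

$$\mathbb E\xi_j'^2\le\tau\|v\|^2,\qquad\mathbb E|\xi_j''|\le\sqrt\Phi\,\|v\|,\qquad|\mathbb E\xi_j'-\langle v,h\rangle|\le\sqrt\Phi\,\|v\|.$$

Since $|J_l|\ge n/(2k)$, we have $\tau/|J_l|\le2\Phi$. We now bound $\mathbb E\mathcal D_l(v)$ in units of $\sqrt\Phi\|v\|$.

- In the first term, the centred sum of the $\xi'_j$ contributes at most $4\sqrt2$, the $\xi''_j$ at most $4$, and the bias of $\xi'_j$ at most $1$.
- The size of $\mathcal V\cap J_l$ adds at most $\beta_l=\sqrt{2|J_l|}\,\big|4|\mathcal V\cap J_l|/|J_l|-1\big|$, since $|\mathbb E\xi'_j|\le\sqrt\tau\|v\|$.
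- The second term contributes at most $4\sqrt2+4$.

Therefore

$$\mathbb E\mathcal D_l(v)\le(21+\beta_l)\sqrt\Phi\,\|v\|.\tag{5.3}$$

Under $\pi$, the $\beta_l$ are independent with means at most $\sqrt6<3$.

*Step 2: a Gaussian mixture.* Let $\mathbf G$ be the Gram matrix of $\psi_0$ and the $\psi_i$, $i\notin\mathcal V$. For an integer $p\ge1$, put

$$\omega^{(p)}=\inf\{\omega>0:\operatorname{tr}\mathbf G(\omega+\mathbf G)^{-1}\le pk\}.$$

Let $\nu$ be the centred Gaussian law with covariance $(pk)^{-1}(\mathbf G+\omega^{(p)})^{-1}$.

If $\omega^{(p)}=0$, we work on the range of $\mathbf G$. Nothing is lost: for $y\in\ker\mathbf G$ the function $v_yw$ vanishes almost everywhere, and this finite-dimensional space does not depend on the observations in $\mathcal V$. So almost surely all the $\mathcal D_l(v_y)$ vanish on it.

In both cases, $\int\|v_y\|^2\nu(dy)\le1$. Define

$$W_{c,k,p}=\int\prod_{l=1}^k\frac{1+\mathcal D_l(v_y)/\sqrt\Phi}{24(1+\|v_y\|)}\,\nu(dy).$$

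Given the observations outside $\mathcal V$, the law $\nu$ is fixed and the blocks are independent. By (5.3), $\mathbb EW_{c,k,p}\le\prod_l[(21+\beta_l)/24]$. Hence $\sum_c\pi(c)\mathbb EW_{c,k,p}\le1$. We take $W_c=\sum_{k,p}(kp)^{-2}W_{c,k,p}$.

*Step 3: a change of measure.* Suppose that $y^\top(\mathbf G+\omega^{(p)})y\le1/p$, and let $\nu_y$ be $\nu$ translated by $y$. Then $\mathrm{KL}(\nu_y,\nu)\le k/2$ and $\int\|v_{y'}\|^2\nu_y(dy')\le2$.

For any $z$, one of the two numbers $\mathcal D_l(v_{y\pm z})$ is at least $\mathcal D_l(v_y)$. By the symmetry of $\nu$,

$$\int\ln\big(1+\mathcal D_l(v_{y'})/\sqrt\Phi\big)\,\nu_y(dy')\ge\tfrac12\ln\big(1+\mathcal D_l(v_y)/\sqrt\Phi\big).$$

Apply the inequality $\int g\,d\nu_y\le\mathrm{KL}(\nu_y,\nu)+\ln\int e^g\,d\nu$ to the logarithm of the integrand of $W_{c,k,p}$. This gives

$$\frac12\sum_{l=1}^k\ln\big(1+\mathcal D_l(v_y)/\sqrt\Phi\big)\le Ck+\ln W_{c,k,p}.$$

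If $\mathcal D_l(v_y)\ge s$ for at least $k/4$ blocks, it follows that $s\le C\sqrt\Phi\,W_{c,k,p}^{8/k}$.

Now let $y\neq0$ and $\omega>0$ be arbitrary, and take $p=\lceil(d(\omega)+1)/k\rceil$. Since $\operatorname{tr}\mathbf G(\omega+\mathbf G)^{-1}\le d(\omega)+1$, we have $\omega^{(p)}\le\omega$. The last bound thus applies to $y$ divided by $\sqrt p\,(\|v_y\|^2+\omega|y|^2)^{1/2}$. The lemma follows by homogeneity, because $p\le2+d(\omega)/k$ and, for $k\ge32$,

$$W_{c,k,p}^{8/k}\le(kp)^{16/k}W_c^{8/k}\le C\sqrt p\,W_c^{8/k}.\qquad\square$$

### 5.4. Proof of Lemma 3.1

Assume $\|u\|>0$. Let $\omega=\|u\|^2/q$, $d=d(\omega)$ and $Z=1+(\zeta+\ln W')/q$.

Taking $z_i=1-r_i$ in (5.1) gives $Q(\omega)\le\|u\|^2/\omega+\mathcal E=q+\mathcal E$. By Lemmas 5.1 and 5.2,

$$\mathcal E+d\le CqZ,\qquad\max_i\check r_i\le2Z.\tag{5.4}$$

*Step 1: the number of blocks.* Let $\check\Gamma_A=\sum_{j\in A}\check g_j\otimes\check g_j$ and $\check\ell_i=\langle\check g_i,(\omega+\check\Gamma_A)^{-1}\check g_i\rangle$. At most $q$ uncensored indices have $Y(X_i)<q$. For every other index, $g_i$ is $\check g_i$ times a factor in $[0,2]$. For such $i\notin A$, (5.1) and the Sherman–Morrison formula give

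$$\min(1,\ell_i(A))\le\min(1,4\check\ell_i)\le\frac{5\check\ell_i}{1+\check\ell_i}=5\big\langle\check g_i,(\omega+\check\Gamma_{A\cup\{i\}})^{-1}\check g_i\big\rangle .$$

Sum over $i\notin A$ and over $A$, and reindex by $A'=A\cup\{i\}$. We obtain

$$2^{-n}\sum_AL(A)\le q+5\cdot2^{-n}\sum_{A'}\operatorname{tr}\check\Gamma_{A'}(\omega+\check\Gamma_{A'})^{-1}.$$

Since $\check r_i\le r_i$, at most $\mathcal E$ indices have $\check r_i>2$. The other indices contribute at most $4\Gamma$ to $\check\Gamma_{A'}$. Each trace is therefore at most $4d+\mathcal E$. By Markov's inequality and (5.4),

$$64q\le k\le CqZ,\qquad\Phi(k/n)\le CZ\,\Phi(q/n).\tag{5.5}$$

If $k>n$, then $T_q(u)=0$ and

$$\langle u,h\rangle^2\le\|u\|^2\|h\|^2=\|u\|^2\Phi(k/n)\le CZ\|u\|^2\Phi(q/n).$$

This implies (5.8) below, so assume from now on that $k\le n$.

*Step 2: representation of $v$.* Let $\mathcal F=\{i\notin A:\ell_i(A)>1\}$. Then $|\mathcal F|+\sum_{i\in\mathcal R}\ell_i(A)=L(A)\le k$.

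Attach to the draw $(A,\varepsilon)$ the vector $c$ equal to $1$ on $A$, to $1+\varepsilon_i$ on $\mathcal R$ and to $2$ on $\mathcal F$. The two definitions of $\mathcal V$ then agree, and $v=v_y$ with $y_0=1$ and

$$y_j=\begin{cases}r_j-1-\check r_j\sum_{i\in\mathcal R}\varepsilon_iz_{ij},&j\in A,\\ 2(r_j-1),&j\in\mathcal R\setminus\mathcal V,\\ r_j-2,&j\in\mathcal F.\end{cases}$$

Averaging over the signs gives

$$\mathbb E_\varepsilon\|v\|^2=\|u\|^2+\sum_{i\in\mathcal R}\|g_i^A\|^2,\qquad\mathbb E_\varepsilon|y|^2\le1+4\mathcal E+2|\mathcal F|+4Z^2\sum_{i\in\mathcal R}|z_i|^2 .$$

Since $\|g_i^A\|^2+\omega|z_i|^2=\omega\ell_i(A)$, it follows that

$$\mathbb E^*\big[\|v\|^2+\omega|y|^2\big]\le\omega\,(q+1+4\mathcal E+4Z^2k)\le CZ^3\|u\|^2.\tag{5.6}$$

The vector $c$ determines $(A,\varepsilon)$. Its probability under $\mathbb E^*$ is at most $2^{1-n-|\mathcal R|}$, whereas $\pi(c)=2^{-n-|\mathcal R|-|\mathcal F|}$. The ratio is at most $2^{k+1}$. With $W''=\sum_c\pi(c)W_c$, Jensen's inequality gives

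$$\mathbb E^*W_c^{16/k}\le(2^{k+1}W'')^{16/k}\le C\max(1,W'')^{1/(4q)}.\tag{5.7}$$

*Step 3: the median.* Let $\mathcal E_l=\sum_{j\in J_l}(r_j-1)^2$. By the Cauchy–Schwarz inequality, the $l$-th block value in (3.3) differs from $\langle v,h\rangle$ by at most $\max(1,\sqrt{\mathcal E_l})\,\mathcal D_l(v)$.

At least $k/2$ block values are at least as far from $\langle v,h\rangle$ as the median. At most $k/4$ blocks have $\mathcal E_l>4\mathcal E/k$. So at least $k/4$ blocks satisfy

$$\mathcal D_l(v)\ge(1+4\mathcal E/k)^{-1/2}\,|\operatorname{med}-\langle v,h\rangle| .$$

Lemma 5.3 holds simultaneously in $c$, $y$, $\omega$ and $k$, so it applies to their present random values. With (5.4) and (5.5), it yields

$$|\operatorname{med}-\langle v,h\rangle|\le CZ^2\,\Phi(q/n)^{1/2}\big(\|v\|^2+\omega|y|^2\big)^{1/2}W_c^{8/k}.$$

We have $\mathbb E^*\langle v,h\rangle=\langle u,h\rangle$. Taking $\mathbb E^*$ and using the Cauchy–Schwarz inequality with (5.6) and (5.7), we get

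$$|T_q(u)-\langle u,h\rangle|^2\le CZ^7\|u\|^2\,\Phi(q/n)\max(1,W'')^{1/(4q)}.\tag{5.8}$$

Finally, $1+s\le28e^{s/28}$ for $s\ge0$, so $Z^7\le C(1+\zeta/q)^7(W')^{1/(4q)}$. The lemma follows with $W=(W'+W'')/\mathbb E(W'+W'')$. □

### 5.5. Proof of Theorem 4.3

We use Fano's method, as Tsybakov (2003) does for aggregation, with perturbations adapted to (2.2). Assume $\|h\|>0$ and let $t=(\ln M)/n$.

By monotone convergence, there is an admissible $\phi$ in (2.2) with $\int\phi h^2w\ge\Phi(t)/2$ that vanishes outside $\{hw>0\}\cap[0,x_0]$, for some $x_0$ with $F^0(x_0)<1$. The probability measure proportional to $\phi h^2w\,dx$ has no atoms. It therefore carries an orthonormal sequence of functions $s_j$ with values $\pm1$.

A bounded orthonormal sequence integrates to zero in the limit against every integrable function. Hence $\int_0^xs_j\sqrt\phi\,h\to0$ for each $x$. The convergence is uniform, because these primitives are equicontinuous on $[0,x_0]$ and constant afterwards. Keep $M$ indices whose primitives are bounded by 1 in absolute value, and put

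$$h^{(j)}=h\,\big(1+s_j\sqrt\phi/4\big).$$

These are hazard rates between $3h/4$ and $5h/4$. Their at-risk probabilities $\bar F^{(j)}$ lie between $\bar F/2$ and $2\bar F$. By (2.2), their moduli at $s>0$ lie between $\frac9{16}\Phi(2s/5)$ and $\frac{25}{16}\Phi(8s/3)$, hence between $\Phi(s)/5$ and $5\Phi(s)$. For $j\ne j'$,

$$\|h^{(j)}-h^{(j')}\|^2=\frac18\int\phi h^2w\ge\frac{\Phi(t)}{16}.$$

The Kullback divergence of the sample law under $h^{(j)}$ from that under $h$ is

$$n\int\Big(h^{(j)}\ln\frac{h^{(j)}}h-h^{(j)}+h\Big)\bar F^{(j)}\le\frac n8\int\phi h\bar F\le\frac{\ln M}8,$$

where we used $(1+a)\ln(1+a)-a\le a^2$. By Fano's inequality, any rule for identifying $j$ has average error probability at least

$$1-\frac18-\frac{\ln2}{\ln M}\ge\frac38 .$$

Apply this to the rule that picks the $h^{(j)}$ nearest to $\bar h$. When it errs, $\|\bar h-h^{(j)}\|^2\ge\Phi(t)/64$. Since $\min_m\|\hat h_m-h^{(j)}\|=0$ and $3/512>1/200$, the theorem follows. □
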